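# Direct Products on the Forehead: Beyond Discrepancy, via Grid Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does solving $n$ independent instances of a problem take $n$ times the communication? In the number-on-forehead (NOF) model with $k\ge3$ players, the general results known so far start from a discrepancy bound. We go beyond discrepancy, for every product distribution on the inputs:

- **A strong direct product theorem for unrestricted protocols.** If a relation has corruption bound $B$, or even smooth corruption bound $B$, then protocols with $o(nB^{1/(k-1)})$ bits solve $n$ copies with probability $2^{-\Omega(n)}$. This extends the two-party theorem of Beame, Pitassi, Segerlind and Wigderson (2006) to any number of players, with a polynomial loss in $B$.
- **Direct sum theorems for every Boolean function.** If one copy needs $D$ bits of simultaneous communication, then $n$ copies need $\Omega(nD^{1/(k-1)})$ bits. For three-party one-way protocols the bound is $\Omega(n\sqrt D)$.

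The proofs adapt the predictor that Karchmer (2023) built from the $k$-party norm for agnostic learning. We enlarge its cube to a grid of side $t$, and show that the $t$-th power of the resulting norm is subadditive along a protocol tree.

## 1 Introduction

In the NOF model, an input has $k$ blocks, and player $j$ sees every block except the $j$-th. A *direct sum* theorem says that the communication needed for $n$ independent inputs grows like $n$ times the hardness of one. A *strong direct product* theorem adds that, below this budget, the success probability is exponentially small in $n$.

For two players, such theorems are plentiful [CSWY01, BPSW06, HJMR10, JY12, BBCR13], and the theory continues to be sharpened [Sur26, She26]. The proofs rely on the fact that independent inputs remain independent given the transcript.

With three players this fact fails. A transcript describes a cylinder intersection, and the blocks can be highly dependent inside it. The usual information measures also lose their force, because the players can use the other $n-1$ instances as secret keys. Exact additivity can even be false [AK14].

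Beame, Pitassi, Segerlind and Wigderson [BPSW06] proved that, for two players and a product distribution, a corruption bound implies a strong direct product theorem. We ask whether corruption implies such a theorem for three or more players. We also ask whether any NOF model has a direct sum theorem, with polynomial loss, for all functions under product distributions. To our knowledge both questions were open. We answer both positively.

### 1.1 Our Results

Throughout, $k\ge2$, the set $X=X_1\times\dots\times X_k$ is finite, and $\mu=\mu_1\times\dots\times\mu_k$. A relation $f$ assigns to each $x\in X$ a set $f(x)$ of correct answers from a finite set $O$.

**Unrestricted protocols.** We use the following bounded-weight form of the smooth rectangle bound of [JK10].

**Definition 1.1.** The relation $f$ is *$(\varepsilon,B)$-corrupt* under $\mu$ if some $w:X\to[0,2]$ with $\mathbb E w\le1-\varepsilon$ satisfies
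$$\mu\{x\in\Gamma: o\in f(x)\}\le \mathbb E[w1_\Gamma]+2^{-B}$$
for every $o\in O$ and every cylinder intersection $\Gamma$.

Summing over transcripts shows that a $C$-bit protocol then solves one copy with probability at most $1-\varepsilon+2^{C-B}$. Ordinary corruption bounds and discrepancy bounds both give this property (Lemma 3.1).

**Theorem 1.2 (Strong direct product).** *Let $0<\varepsilon\le 1$ and $B\ge\max\{k,\,2\log(32/\varepsilon)\}$, and let $f$ be $(\varepsilon,B)$-corrupt under $\mu$. Consider a randomized NOF protocol, with any number of rounds, that communicates at most*
$$\varepsilon^2\, n\,B^{1/(k-1)}/4096$$
*bits on $n$ independent inputs from $\mu$. The probability that at least $(1-\varepsilon/2)n$ of its answers are correct is at most $2e^{-\varepsilon^2n/1024}$.*

**Simultaneous and one-way protocols.** Here we need no assumption on how the single-copy bound is proved. Let $D^{\parallel}_{\mu,\varepsilon}$ and $D^{\to}_{\mu,\varepsilon}$ denote simultaneous and one-way complexity with error $\varepsilon$ under $\mu$. The *per-copy error* of a protocol is its expected fraction of wrong answers, and $h$ is the binary entropy function.

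**Theorem 1.3 (Direct sums).** *Let $f$ be Boolean, let $c>0$, and let $\varepsilon,\delta\in(0,1/2]$ satisfy $h(\delta)\le\varepsilon$. Suppose that a protocol with $cn$ bits computes $n$ copies of $f$ under $\mu^n$ with per-copy error at most $\delta$.*

1. *If the protocol is simultaneous, then $D^{\parallel}_{\mu,\varepsilon}(f)\le k\lceil c/\varepsilon\rceil^{k-1}$.*
2. *If $k=3$ and the protocol is one-way, then $D^{\to}_{\mu,\varepsilon}(f)=O(c^2/\varepsilon^2+1/\varepsilon)$.*

### 1.2 Some Applications of Our Results

Precise statements appear in Section 6.

**Protocols with abort.** By duality, Theorem 1.2 says something about every relation. If $c$ bits per copy suffice, then one copy can be solved with no communication by players who may abort. For fixed $k$ and $\varepsilon$, they all continue with probability $2^{-O(1+c^{k-1})}$, and this event is almost independent of the input. This is an NOF counterpart of the two-party compression in [KLLRX15].

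**An exponential gain over discrepancy.** We give three-party functions for which Theorem 1.2 yields $\Omega(\sqrt m)$ bits per copy. Every bounded function correlated with them has discrepancy $m^{-O(1)}$, which certifies only $O(\log m)$ bits.

### 1.3 Our Approach

Karchmer [Kar23] learns NOF protocols over product distributions by choosing two values for each block and examining all $2^k$ combinations. A hybrid argument turns a large $k$-party norm into a way of predicting one combination from the rest. Each of the other combinations omits a block of the point being predicted, so its value can be stored in a table of nontrivial size.

A combination that omits a block can also be evaluated by one of the players. The predictor is therefore a single-copy protocol, built from $f$ alone. We use the $n$-copy protocol only as evidence that prediction succeeds, and never simulate it. This avoids conditioning on a transcript.

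The cube has too few points to register more than a discrepancy bound, so we take $t$ values for each block.

### 1.4 Related Results and Discussion

The closest multiparty result is the XOR lemma of Viola and Wigderson [VW08]. They already combine multiplicativity of the $k$-party norm with the observation that players can evaluate the other corners of the cube. Their method gives $\Omega(d/2^k)$ bits per copy from discrepancy $2^{-d}$. It is stronger than Theorem 1.2 when $d$ is comparable to $B$, but $d$ can be logarithmic in $B$. Sherstov [She16] proved multiparty direct product results for set disjointness in particular. The three-party application in [BPSW06] lets one player speak only once, at the start, and reduces to two players.

Several ingredients are known.

- Norms defined by complete multipartite hypergraphs, and their Hölder inequality, appear in Hatami's work [Hat09].
- Kelley, Lovett and Meka [KLM24] use bipartite grid norms and "sifting" for NOF lower bounds. Our Lemma 4.4 is a sifting argument.
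- Counting the messages sent on a grid is the method of [BGKL03] for simultaneous protocols.
- Predicting from sampled entries goes back, for two players, to [KNR99].

The step that we believe is new is Lemma 4.3, which handles arbitrary interaction.

**What we do not prove.** We do not know whether the exponent $1/(k-1)$ is necessary for $k\ge3$. Our norm cannot improve it: with uniform $b$-bit blocks, grids whose samples all coincide dominate once $t^{k-1}\gg kb$. For unrestricted protocols, our hypothesis is smooth corruption rather than distributional complexity itself. For two players, bounds of this kind are polynomially tight under product distributions, in a suitable range of errors [HJR16]. We know no such result for three. Finally, we do not treat non-product distributions.

## 2 Extended Technical Overview

**The grid.** Fix an integer $t\ge1$. Draw independent samples $u_{j,s}\sim\mu_j$ for $j\in[k]$ and $s\in[t]$. Each *cell* $a\in[t]^k$ names the point
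$$u[a]=(u_{1,a_1},\dots,u_{k,a_k}).$$

**Definition 2.1 (Grid norm).** For $F:X\to[0,\infty)$, let
$$\|F\|_t=\Big(\mathbb E\prod_{a\in[t]^k}F(u[a])\Big)^{1/t^k}.$$

For $t=2$, the expectation is the $k$-party norm used in [Kar23].

**Why communication is cheap on a grid.** A bit sent by player $j$ does not depend on block $j$. It therefore has only $t^{k-1}$ values to take across the $t^k$ cells, and should cost $1/t$ of a bit per cell. Interaction threatens this count, since different cells may reach different nodes of the protocol. We show that the count survives in the form
$$\|F\|_t^t\le\sum_{\text{leaves }L}\|F1_L\|_t^t .$$
Since the norm is multiplicative across copies, this gives our main tool.

**Theorem 2.2 (Main technical contribution).** *Let $G_o:X\to[0,\infty)$ for $o\in O$. Let a $C$-bit NOF protocol receive independent inputs $x^{(1)},\dots,x^{(n)}\sim\mu$ and output $o_1,\dots,o_n$. Then for every $t\ge1$,*
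$$\mathbb E\prod_{i=1}^nG_{o_i}(x^{(i)})\le 2^{C/t}\Big(\max_o\|G_o\|_t\Big)^n .$$

**Why a large norm gives a predictor.** We let $G_o$ slightly reward the answer $o$ for being correct. If $\|G_o\|_t$ is noticeably above $1$, a hybrid argument finds a cell at which the earlier cells predict a reward. At most $kt^{k-1}$ cells share a sample with that cell, and each of them omits one of its blocks. Together they define a weighted cylinder intersection of density $2^{-O(kt^{k-1})}$. Corruption rules this out for $t\approx B^{1/(k-1)}$, and Theorem 2.2 then forces $C=\Omega(nt)$.

**Direct sums.** For Theorem 1.3 we replace the norm by the entropy of the table of values of $f$ on the grid. A cheap $n$-copy protocol makes this entropy a small fraction of the number of cells. One cell can then be guessed from the others, and we place the real input at that cell.

## 3 Preliminaries

Logarithms and entropies are in base 2.

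**Protocols.** A *cylinder in direction $j$* is a subset of $X$ whose indicator does not depend on $x_j$. A *cylinder intersection* is an intersection of cylinders, one in each direction.

A $C$-bit protocol is a binary tree of depth at most $C$. Each internal node splits the inputs by a cylinder, and each leaf carries an output. (If a player produces the $n$ answers privately, announcing them adds $n\lceil\log|O|\rceil$ bits.) For $n$ copies, the $j$-th block is $X_j^n$ with measure $\mu_j^n$. All our statements are distributional, so we may fix the coins of a randomized protocol.

In a *simultaneous* protocol, each player sends one message to a referee who sees no input. In a three-party *one-way* protocol, player 1 speaks, then player 2, and then player 3 computes the output. In these two models each message has a fixed length.

**Weighted cylinder intersections.** Call $\prod_j\psi_j$ a *weighted cylinder intersection* if each $\psi_j:X\to[0,1]$ is independent of $x_j$. Rounding the $\psi_j$ at independent uniform thresholds writes it as a convex combination of indicators of cylinder intersections.

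**Sources of corruption.** The *discrepancy* of $\psi$ is $\max_\Gamma|\mathbb E[\psi1_\Gamma]|$, taken over cylinder intersections $\Gamma$.

**Lemma 3.1.** *Let $f$ be a function.*

1. *Suppose that $\mu(f^{-1}(b))=p$, and that every cylinder intersection of measure at least $2^{-B}$ has at least a $\beta$ fraction of its measure outside $f^{-1}(b)$. Then $f$ is $(\beta p,B)$-corrupt. Every function that differs from $f$ on measure at most $\beta p/2$ is $(\beta p/2,B)$-corrupt.*
2. *Suppose that $f$ is $\pm1$-valued, and that some $\psi:X\to[-1,1]$ has discrepancy at most $2^{-B}$ and $\mathbb E[f\psi]\ge2\varepsilon$. Then $f$ is $(\varepsilon,B)$-corrupt.*

*Proof.* For part 1, take $w=1-\beta1_{f=b}$. If $o\ne b$, then $1_{f=o}\le w$. If $o=b$, then
$$\mathbb E[(1_{f=b}-w)1_\Gamma]\le\beta\mu(\Gamma)-\mu(\Gamma\setminus f^{-1}(b))\le2^{-B}.$$
For a nearby function, add the indicator of disagreement to $w$. For part 2, take $w=1-f\psi/2$ and note that $1_{f=o}-w\le o\psi/2$ pointwise. ∎

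## 4 Direct Products for Unrestricted Protocols

We derive Theorem 1.2 from a Chernoff-type bound, in which the protocol chooses the summands.

**Theorem 4.1.** *Let $\varphi_o:X\to[-1,1]$, for $o\in O$, satisfy $\mathbb E[\varphi_o1_\Gamma]\le2^{-B}$ for every cylinder intersection $\Gamma$. Let $0<\gamma\le1$, and let the integer $t\ge1$ satisfy*
$$B\ge\gamma kt^{k-1}+\log(4/\gamma).$$
*Then the outputs of every $C$-bit protocol satisfy*
$$\Pr\Big[\sum_{i=1}^n\varphi_{o_i}(x^{(i)})\ge\gamma n\Big]\le2^{C/t}e^{-\gamma^2n/8}.$$

The proof has three steps:

1. Bound the effect of a protocol on the grid norm (Lemmas 4.2 and 4.3).
2. Bound the norm of a single copy by a hybrid argument (Lemma 4.4).
3. Apply Markov's inequality.

### 4.1 The Grid Norm along a Protocol

The first lemma is standard. We include its proof, which also covers the case of one block.

**Lemma 4.2.** *For nonnegative functions $(F_a)_{a\in[t]^k}$,*
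$$\mathbb E\prod_aF_a(u[a])\le\prod_a\|F_a\|_t. \tag{1}$$
*Consequently, $\mathbb EF\le\|F\|_t$ and $\|F+F'\|_t\le\|F\|_t+\|F'\|_t$ for nonnegative $F,F'$.*

*Proof.* Fix a direction $j$, and condition on the samples in the other directions. The conditional expectation of the product is $\prod_{s=1}^tU_s$, where
$$U_s=\mathbb E_{u_{j,s}}\prod_{a:\,a_j=s}F_a(u[a]).$$
Hölder's inequality gives $\mathbb E\prod_sU_s\le\prod_s(\mathbb EU_s^t)^{1/t}$. Now $\mathbb EU_s^t$ is the left side of (1) for a new family, in which the $j$-th entry of each subscript of $F$ is replaced by $s$. After doing this for $j=1,\dots,k$, each family consists of a single function $F_a$ and carries the exponent $t^{-k}$. This proves (1).

For the first consequence, set all functions but one equal to $1$. For the second, expand $\prod_a(F+F')(u[a])$ and apply (1) to each term. ∎

**Lemma 4.3 (Splitting).** *If $S$ is a cylinder and $F\ge0$, then*
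$$\|F\|_t^t\le\|F1_S\|_t^t+\|F1_{X\setminus S}\|_t^t .$$

*Proof.* By symmetry, let $S$ be a cylinder in direction $k$. Put $v=(u_{k,1},\dots,u_{k,t})$, and define a function of the first $k-1$ blocks by
$$F_v(y)=\prod_{s=1}^tF(y,u_{k,s}).$$
Let $N$ denote the grid norm on those $k-1$ blocks, and let $q=t^{k-1}$. Averaging over $v$ last gives $\|F\|_t^{t^k}=\mathbb E_vN(F_v)^q$, that is,
$$\|F\|_t^t=\big(\mathbb E_vN(F_v)^q\big)^{1/q}. \tag{2}$$

The indicator $1_S$ depends only on $y$, and $1_S^t=1_S$. Hence $(F1_S)_v=F_v1_S$, and likewise for the complement. It follows that
$$F_v=(F1_S)_v+(F1_{X\setminus S})_v.$$
Apply the triangle inequality for $N$, and then Minkowski's inequality in $L^q$. By (2), the two resulting terms are those in the statement. ∎

*Proof of Theorem 2.2.* We work on the $n$-fold input space, whose measure is again a product over the $k$ blocks. Let $F=\prod_iG_{o_i}(x^{(i)})$, where the $o_i$ are the protocol's outputs on the given input. Lemma 4.2, followed by Lemma 4.3 at each internal node, gives
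$$(\mathbb EF)^t\le\|F\|_t^t\le\sum_{\text{leaves }L}\|F1_L\|_t^t.$$
On a leaf $L$ the outputs are fixed, so $F1_L\le G_{o_1}\otimes\dots\otimes G_{o_n}$ pointwise. The norm is monotone. It is also multiplicative under tensor products, since the grids of different copies are independent. Thus $\|F1_L\|_t\le(\max_o\|G_o\|_t)^n$. There are at most $2^C$ leaves, and taking $t$-th roots finishes the proof. ∎

### 4.2 The Hybrid Argument

**Lemma 4.4 (Prediction).** *Let $\varphi:X\to[-1,1]$ satisfy $\mathbb E[\varphi1_\Gamma]\le2^{-B}$ for every cylinder intersection $\Gamma$. For $0<\eta\le1/4$,*
$$\|1+\eta\varphi\|_t\le1+\eta\,2^{3\eta kt^{k-1}-B}.$$

*Proof.* Put $G=1+\eta\varphi$ and $r=kt^{k-1}$. List the cells as $a^1,\dots,a^{t^k}$, and define the hybrids
$$Z_m=\mathbb E\prod_{\ell\le m}G(u[a^\ell]).$$
Then $Z_0=1$, the last hybrid is $\|G\|_t^{t^k}$, and
$$Z_m-Z_{m-1}=\eta\,\mathbb E\Big[\varphi(u[a^m])\prod_{\ell<m}G(u[a^\ell])\Big].$$

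Fix all samples except the $k$ that form $x=u[a^m]$. The point $x$ still has law $\mu$. Write the product over $\ell<m$ as $W_0W_1(x)$, where $W_1$ collects the cells that agree with $a^m$ in some position. Then $W_0\ge0$ is a constant, and $W_1$ has at most $r$ factors.

Each cell in $W_1$ also differs from $a^m$ in some position $j$, so its factor is independent of $x_j$. Therefore $W_1/(1+\eta)^r$ is a weighted cylinder intersection. Since $W_1\ge(1-\eta)^r$ everywhere,
$$\mathbb E_x[\varphi W_1]\le2^{-B}(1+\eta)^r\le2^{-B}\Big(\frac{1+\eta}{1-\eta}\Big)^r\,\mathbb E_xW_1\le2^{3\eta r-B}\,\mathbb E_xW_1 .$$
The last step uses $(1+\eta)/(1-\eta)\le2^{3\eta}$ on $[0,1/4]$.

Multiply by $W_0$ and average over the fixed samples. This gives $Z_m\le(1+\eta2^{3\eta r-B})Z_{m-1}$ for every $m$, and the lemma follows. ∎

### 4.3 Completing the Proofs

*Proof of Theorem 4.1.* Let $\eta=\gamma/4$ and $G_o=1+\eta\varphi_o$. The assumption on $B$ gives $2^{3\eta kt^{k-1}-B}\le\eta$. By Lemma 4.4, $\|G_o\|_t\le1+\eta^2$. Theorem 2.2 now yields
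$$\mathbb E\prod_iG_{o_i}(x^{(i)})\le2^{C/t}e^{\eta^2n}.$$
We have $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. So on the event in the statement, the product is at least $e^{(\eta\gamma-\eta^2)n}$. Apply Markov's inequality and use $\eta\gamma-2\eta^2=\gamma^2/8$. ∎

*Proof of Theorem 1.2.* Take $w$ from Definition 1.1, and set
$$\varphi_o(x)=\tfrac12\big(1_{o\in f(x)}-w(x)\big),\qquad\gamma=\varepsilon/8,\qquad t=\big\lfloor(B/k)^{1/(k-1)}\big\rfloor .$$
Then $t\ge1$, $\gamma kt^{k-1}\le B/2$, and $\log(4/\gamma)\le B/2$. Hence Theorem 4.1 applies.

By Hoeffding's inequality, $\sum_iw(x^{(i)})\le(1-3\varepsilon/4)n$ except with probability $e^{-\varepsilon^2n/32}$. If this holds and at least $(1-\varepsilon/2)n$ answers are correct, then $\sum_i\varphi_{o_i}(x^{(i)})\ge\gamma n$. The probability in question is therefore at most
$$2^{C/t}e^{-\varepsilon^2n/512}+e^{-\varepsilon^2n/32}.$$
Since $k^{1/(k-1)}\le2$, we have $t\ge B^{1/(k-1)}/4$. Thus $C/t\le\varepsilon^2n/1024$, which gives the stated bound. ∎

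## 5 Direct Sums for Simultaneous and One-Way Protocols

In this section the predictor becomes an actual protocol. We use the following lemma.

**Lemma 5.1.** *Let $P=(P_a)_{a\in A}$ be random bits, and let $V$ be a random variable. Suppose that $H(P_a\mid P_{-a},V)$ is the same for all $a$. Then each $P_a$ can be guessed from $(P_{-a},V)$ with error at most $H(P\mid V)/(2|A|)$.*

*Proof.* By the chain rule, the common value is at most $H(P\mid V)/|A|$. Guess the likelier value, and use $\min(p,1-p)\le h(p)/2$. ∎

### 5.1 Simultaneous Protocols

*Proof of Theorem 1.3(1).* Let $t=\lceil c/\varepsilon\rceil$. Draw a grid in the $n$-fold space, and let $P_i\in\{0,1\}^{[t]^k}$ be the table of values of $f$ on copy $i$. The tables $P_1,\dots,P_n$ are independent and identically distributed.

Run the protocol at every cell. The message of player $j$ does not depend on $a_j$, so all the messages fit in a string $M$ of $cn\,t^{k-1}$ bits. This string determines all the outputs. Each cell has law $\mu^n$, so Fano's inequality and concavity of $h$ give
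$$nH(P_1)\le H(M)+H(P_1,\dots,P_n\mid M)\le cn\,t^{k-1}+nt^kh(\delta).$$
Permuting the samples within each block preserves the law of $P_1$ and acts transitively on cells. By Lemma 5.1, one entry can be guessed from the others with error at most $(c/t+h(\delta))/2\le\varepsilon$.

The single-copy protocol is as follows.

1. Set $u_{j,1}=x_j$ for each $j$, and draw the other samples with public coins.
2. Consider each cell $a\ne(1,\dots,1)$ that has some entry equal to $1$. The first player $j$ with $a_j\ne1$ sends $f(u[a])$.
3. The referee evaluates the cells with no entry equal to $1$, and guesses the value at $(1,\dots,1)$.

At most $kt^{k-1}$ bits are sent. ∎

### 5.2 Three-Party One-Way Protocols

We use the following theorem of Harsha, Jain, McAllester and Radhakrishnan [HJMR10]. Let $(S,W)$ be finite random variables. With public coins, a sender who knows $S$ can transmit a sample of $W$, with the correct conditional law, by a prefix-free message of expected length $O(I(S;W)+1)$.

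*Proof of Theorem 1.3(2).* Call the three blocks $x,y,z$, with subscripts now indexing copies. The messages are $m_1(y,z)$ and $m_2(x,z,m_1)$. Let $t=\lceil4c/\varepsilon\rceil$.

**The grid.** In the $n$-fold space, draw $z,x^1,\dots,x^t,y^1$ independently, and put $m=m_1(y^1,z)$. Then draw $y^2,\dots,y^t$ independently from $\mu_2^n$ conditioned on $m_1(\cdot,z)=m$. Every point $(x^a,y^b,z)$ has law $\mu^n$. The joint law is invariant under permuting the indices $a$ and under permuting the indices $b$.

For copy $i$, define
$$V_i=(x_i^1,\dots,x_i^t,y_i^1,\dots,y_i^t),\qquad R_i=(V_i,z_i),\qquad P_i=\big(f(x^a_i,y^b_i,z_i)\big)_{a,b}.$$
Let $\nu=\mu_1^t\times\mu_2^t\times\mu_3$. Let $d_i$ be the expected relative entropy, with respect to $\nu$, of the law of $R_i$ given $R_{<i}$. By the chain rule,
$$\sum_id_i=\mathrm{KL}(R\,\|\,\nu^n)=(t-1)H(m\mid z)\le tcn. \tag{3}$$
Under $\nu^n$ the variables $V$ and $z$ are independent. Hence (3) also gives $I(V;z)\le tcn$.

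**Entropy of the tables.** The first message is the same at all cells, and the second depends only on $a$. So $V$ and at most $tcn$ further bits determine all the outputs. As before,
$$H(P\mid V)\le tcn+nt^2h(\delta).$$
Expanding $H(P,V)$ one copy at a time gives
$$\sum_iH(P_i\mid V_{\le i},P_{<i})=H(P\mid V)+\sum_iI(V_i;P_{<i}\mid V_{<i}).$$
Since $P_{<i}$ is a function of $(V_{<i},z)$, the last sum is at most $I(V;z)$. Also, $R_{<i}$ determines $(V_{<i},P_{<i})$. Therefore
$$\frac1n\sum_iH(P_i\mid V_i,R_{<i})\le2tc+t^2h(\delta).$$
The permutations above act bijectively on $(V_i,R_{<i})$, so Lemma 5.1 applies. For uniform $i$, the entry $P_i(1,1)$ can be guessed from the other entries and $(V_i,R_{<i})$, with error at most $c/t+h(\delta)/2\le3\varepsilon/4$.

**The single-copy protocol.** Choose $i$ with public coins, and identify the real input with $(x_i^1,y_i^1,z_i)$. Let
$$W=(R_{<i},\,x_i^2,\dots,x_i^t,\,y_i^2,\dots,y_i^t).$$
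The block $x_i^1$ is independent of $(W,y_i^1,z_i)$, so player 1 knows the conditional law of $W$ given the real input. Moreover, $I(W;y_i^1,z_i)\le d_i$. Indeed, $d_i$ is the relative entropy of $R_{\le i}$ with respect to a law under which $W$ and $(y_i^1,z_i)$ are independent.

Player 1 transmits $W$ using [HJMR10]. By (3), the expected length is $O(tc+1)$. Truncating at $O((tc+1)/\varepsilon)$ bits adds at most $\varepsilon/4$ to the error.

Player 1 also sends $P_i(a,b)$ for all $a\ge2$ and all $b$. Player 2 sends $P_i(1,b)$ for all $b\ge2$. Player 3 now knows $V_i$, $R_{<i}$ and all the other entries, and makes the guess. The error is at most $\varepsilon$, and the cost is
$$t^2+O((tc+1)/\varepsilon)=O(c^2/\varepsilon^2+1/\varepsilon).\qquad∎$$

## 6 Protocols with Abort, Separation from Discrepancy

### 6.1 Protocols with Abort

In a *protocol with abort*, public coins select a cylinder intersection $\Gamma$ and an answer $o$. Each player checks their own cylinder and aborts if the input lies outside it. If nobody aborts, the output is $o$.

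**Corollary 6.1.** *Let $f$ be any relation and $0<\varepsilon\le1/2$. Suppose that a protocol with $cn$ bits solves all $n$ copies under $\mu^n$ with probability greater than $2e^{-\varepsilon^2n/1024}$. Put*
$$B=\max\big\{k,\ 2\log(32/\varepsilon),\ (4096c/\varepsilon^2)^{k-1}\big\}.$$
*Then $f$ has a protocol with abort in which nobody aborts with probability at least $2^{-B}$. Conditioned on that event, the error is at most $\varepsilon$, and the law of the input is within $2\varepsilon$ of $\mu$ in total variation.*

*Proof.* By Theorem 1.2, $f$ is not $(\varepsilon,B)$-corrupt. The weights $w:X\to[0,2]$ with $\mathbb Ew\le1-\varepsilon$ form a compact convex set. By the minimax theorem, there is a distribution on pairs $(\Gamma,o)$ such that, for every such $w$,
$$\mathbb Er>\mathbb E[wq]+2^{-B}.$$
Here $q(x)=\Pr[x\in\Gamma]$ and $r(x)=\Pr[x\in\Gamma,\ o\in f(x)]\le q(x)$.

Taking $w=1-\varepsilon$ gives the bounds on the abort probability and the error. Next, let $\nu$ be the conditioned law of the input. For $T\subseteq X$, take $w=(1-\varepsilon)(1+1_T-\mu(T))$. This gives
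$$1>(1-\varepsilon)\big(1+\nu(T)-\mu(T)\big),$$
so $\nu(T)-\mu(T)\le2\varepsilon$. ∎

### 6.2 Corruption versus Discrepancy

**Proposition 6.2.** *For every large $m$, there is a $\pm1$-valued three-party function $f$ with the following properties under the uniform distribution.*

1. *It is $(\Omega(1),\Omega(m))$-corrupt.*
2. *Every $\psi:X\to[-1,1]$ with $\mathbb E[f\psi]\ge\varepsilon$ has discrepancy at least $m^{-O_\varepsilon(1)}$.*

*Proof.* For $a,b\in\{\pm1\}^m$, let $g(a,b)=1$ if $|\langle a,b\rangle|\le\sqrt m/4$, and $g(a,b)=-1$ otherwise. Sherstov [She12] shows that, for absolute constants $\beta,\kappa>0$, every rectangle of measure at least $2^{-\kappa m}$ has a $\beta$ fraction of its points in $g^{-1}(-1)$. Also $\Pr[g=1]=\Omega(1)$. By Lemma 3.1, $g$ is $(\Omega(1),\kappa m)$-corrupt, with some weight $w$.

Let $x,y\in[N]$, and let $z$ be a pair of tables $a,b:[N]\to\{\pm1\}^m$. Define $f(x,y,z)=g(a(x),b(y))$, with the weight $w(a(x),b(y))$. The pair $(a(x),b(y))$ is uniform, so the mean of the weight is unchanged.

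*Part 1.* Fix $o$, and let $\varphi=1_{g=o}-w$. A cylinder intersection has the form
$$\Gamma=\{(x,y,z):(x,y)\in E,\ x\in S_z,\ y\in T_z\}.$$
Apply the weak regularity lemma [FK99] to $E$ with error $\tau$. It partitions each copy of $[N]$ into at most $K(\tau)$ parts. It also gives a $[0,1]$-valued function, constant on products of parts, whose integral over every rectangle is within $\tau$ of that of $1_E$.

For fixed $z$, the function $\varphi(a(x),b(y))1_{S_z}(x)1_{T_z}(y)$ is a combination of $4^m$ rectangles, with coefficients of magnitude at most $2$. Replacing $1_E$ by the step function therefore changes $\mathbb E[\varphi1_\Gamma]$ by at most $2\cdot4^m\tau$.

Consider a product $U\times U'$ of parts. If $a$ and $b$ were exactly equidistributed on $U$ and $U'$, the average of $\varphi1_{S_z}1_{T_z}$ there would be the correlation of $\varphi$ with a weighted rectangle. That is at most $2^{-\kappa m}$. The parts do not depend on $z$, so the empirical law of $a$ on $U$ is at expected total variation distance $O(\sqrt{2^m/|U|})$ from uniform, and likewise for $b$. Summing over parts gives
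$$\mathbb E[\varphi1_\Gamma]\le2^{-\kappa m}+2\cdot4^m\tau+O\Big(\sqrt{2^mK(\tau)/N}\Big).$$
Choosing $\tau$ small and then $N$ large makes this at most $2^{1-\kappa m}$.

*Part 2.* As a function of the products $a_ib_i$, the function $g$ is an affine combination of two halfspaces. A halfspace has Fourier weight $O(d^{-1/2})$ above degree $d$ [O'D14, Section 5.5]. So $g$ is within $\varepsilon/2$ in $L^2$ of its truncation to some degree $d=O_\varepsilon(1)$.

It follows that $\psi$ has correlation of magnitude at least $\varepsilon/(2(m+1)^d)$ with some monomial $\prod_{i\in J}a(x)_i\,b(y)_i$. This monomial is a signed sum of four indicators of cylinder intersections. ∎
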